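# LEGENDRE FORMS AND THE DENSITY OF A DIFFUSION JUST AFTER THE OPTIMAL TIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In a system with unbounded linear control, the control is replaced by white noise, and the transition density is examined just after the optimal time $a$. We consider a smooth singular extremal of rank $m$, with any number of multipliers. It is subject to an involutivity condition, a nondegeneracy condition, the second order sufficient condition and Hörmander's condition. In the logarithmic sense, the paths close to the extremal contribute $\exp(-R\varepsilon^{-1/m})$ to the density at time $a+\varepsilon$. The number $R$ is an explicit minimax over the multipliers that satisfy the second order optimality principle. For a single normal multiplier it is determined by an integral of the Legendre form. For equations of chain form, under further global assumptions, it then governs the full density.

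Bibliography: 15 titles.

The optimality principle of Agračev and Gamkrelidze [1] (see also Krener [2]) prescribes the sign of the first nonvanishing Legendre form of a time-optimal trajectory. It says nothing about the size of this form, and when several multipliers pass the test it prefers none of them. We ask what these data measure.

Our answer is that they measure how unlikely a random control is to be almost optimal. Drive the system by white noise from the initial point of the trajectory, and let $p(t,x_1)$ be the density at its end-point. Suppose that the first nonvanishing form has order $m$, and that the multiplier is unique and normalized so that the Hamiltonian equals one at the end-point. Let $\Lambda(t)>0$ be the matrix of the form. Under the assumptions of Theorem 2.2,

$$\lim_{\varepsilon\to+0}\varepsilon^{1/m}\log p(a+\varepsilon,x_1)=-m\left(\frac{\int_0^a\operatorname{tr}\Lambda(t)^{1/(m+1)}\,dt}{2(m+1)\sin\frac{\pi}{m+1}}\right)^{(m+1)/m}.$$

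Thus the rank gives the exponent and the Legendre form gives the constant. The main result, Theorem 2.1, allows any number of multipliers and concerns the paths near the trajectory. Its constant is built from a convex barrier function of the second order cone. Throughout, we assume a second order sufficient condition and an involutivity condition. For scalar control and $m=1$ the latter only requires that the control field not vanish. For $m\geqslant3$ it cannot be omitted.

There are four sections. The Legendre length and the barrier are constructed in §1. The theorems are stated and illustrated in §2. The lower estimate of the density is obtained in §3 and the upper estimates in §4.

The support of the diffusion is described by the theorem of Stroock and Varadhan [3], and the set where the density is positive by that of Ben Arous and Léandre [4]. As far as we know, the decay at the boundary of the support has been found only for particular processes. The closest results are the small ball estimates for Brownian motion, with a weight or repeatedly integrated [5]–[7]; the two-sided density bounds of [8] for integrals of powers of Brownian motion; and the formula of [9] for a stretched semiflexible polymer. The numerical factor above is that of Chen and Li [7]. Integrals like our Legendre length occur in the spectral asymptotics of the second variation [10], [11].

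## §1. Legendre matrices, Legendre length, and the barrier of the second order cone

Consider the equation with infinitely differentiable coefficients

$$\dot x=g(t,x)+G(t,x)u,\qquad x\in\mathbf R^n,\quad u\in\mathbf R^r, \tag{1.1}$$

and a solution

$$\tilde u(t),\quad \tilde x(t),\quad 0\leqslant t\leqslant a, \tag{1.2}$$

joining $x_0$ to $x_1$. The control $\tilde u$ is assumed infinitely differentiable, and the solution is continued a little beyond $a$. Put $f=\dot{\tilde x}(a)$.

As in [1], $\delta_1x$ and $\delta_2x$ are the terms of first and second degree in the expansion of the trajectory in powers of a perturbation $\delta u$. The vectors $\delta_1x(a)$ form a subspace $N_a$. Let $\Psi$ be the space of *multipliers*, that is, solutions of the adjoint equation with $\psi G\equiv0$ along (1.2), zero included. We identify $\psi$ with $\psi(a)$, so that $\Psi$ is dual to $Y=\mathbf R^n/N_a$.

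Put $D=\partial_t+g+G\tilde u$ and $G^{(i)}=(\operatorname{ad}D)^iG$. By [1], formula (4.11), the Legendre operators are

$$\mathfrak L_i[e,e']=[G^{(i)}e,Ge'],\qquad e,e'\in\mathbf R^r .$$

Let $\Delta_j$ be the distribution spanned by the columns of $G^{(0)},\dots,G^{(j-1)}$, with $\Delta_0=0$. We fix $q\geqslant1$, put $m=2q-1$, and impose the following condition.

**(A)** *Near the graph of $\tilde x$, the distribution $\Delta_q$ has dimension $qr$, and $\Delta_{q-1}$ and $\Delta_q$ are involutive.*

The coordinates in the next proposition are those familiar from feedback linearization [12].

PROPOSITION 1.1. *Near $\tilde x(t)$ there are coordinates $x=(Z,y)$, depending smoothly on $t$, with $Z=(z_1,\dots,z_q)$, $z_j\in\mathbf R^r$, $y\in\mathbf R^d$, in which $\tilde x\equiv0$ and* (1.1) *becomes*

$$\begin{gathered}\dot z_1=\beta(t,x)+\sigma(t,x)u,\qquad \dot z_{j+1}=z_j\quad(1\leqslant j<q),\qquad \dot y=b(t,z,y),\quad z=z_q,\\ \sigma(t,0)=\mathbf 1,\qquad b(t,0,0)=0,\qquad b_y(t,0,0)=0 .\end{gathered} \tag{1.3}$$

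*The multipliers are the constant rows that act only on $y$ and annihilate all $b_z(t,0,0)$. For each of them, $\psi\mathfrak L_i=0$ along* (1.2) *when $i<m$, and*

$$(-1)^q\,\psi\mathfrak L_m[e,e']=-\psi\, b_{zz}(t,0,0)[e,e'] . \tag{1.4}$$

PROOF. Complete the columns of $G^{(0)},\dots,G^{(q-1)}$, in this order, to a frame $E_1,\dots,E_n$. For fixed $t$, the mapping

$$s\mapsto e^{s_1E_1}\circ\dots\circ e^{s_nE_n}(\tilde x(t))$$

is a chart in which $\Delta_{q-1}$ and $\Delta_q$ are spanned by the first $(q-1)r$ and $qr$ coordinate fields. Take the last $d=n-qr$ coordinates for $y$, and the preceding $r$, multiplied by $(-1)^{q-1}$, for $z_q$. Put $z_j=Dz_{j+1}$ and $b=Dy$.

The identity $G^{(i)}D=DG^{(i)}-G^{(i+1)}$ gives, by descending induction,

$$G^{(i)}z_j=0\quad(i\leqslant j-2),\qquad G^{(j-1)}z_j=-G^{(j)}z_{j+1}.$$

Hence $(Z,y)$ is a coordinate system, and $\sigma=Gz_1$ equals $\mathbf 1$ on the trajectory. The same identity shows that $\Delta_{q-1}$ annihilates $b$. A linear substitution in $y$, depending on $t$, makes $b_y(t,0,0)$ zero. This proves (1.3), and the multipliers are read off from the adjoint equation.

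Let $\omega_{ij}=\psi[G^{(i)}e,G^{(j)}e']$ along (1.2). Then $\dot\omega_{ij}=\omega_{i+1,j}+\omega_{i,j+1}$, and $\omega_{ij}=0$ for $i,j<q$ by involutivity. Induction on $i+j$ gives $\omega_{ij}=0$ for $i+j<m$, and $\omega_{m0}=(-1)^{q-1}\omega_{q,q-1}$. Finally, for $E=G^{(q-1)}e$ and $E'=G^{(q-1)}e'$ we have $[[D,E],E']y=E'Eb$. Since $\psi b_z=0$, this yields (1.4). ∎

The symmetric matrix $\Lambda_\psi(t)$ of the form (1.4) will be called the *Legendre matrix*. Put

$$\tilde\Psi=\{\psi\in\Psi\mid \Lambda_\psi(t)\geqslant0,\ 0\leqslant t\leqslant a\}.$$

At rank $m$, the optimality principle ([1], Theorem 2.2) says that $\tilde\Psi\ne\{0\}$ when (1.2) is time-optimal. We shall use two further conditions.

**(B)** *$\Lambda_\psi\not\equiv0$ for every nonzero $\psi\in\Psi$.*

**(C)** *There is a $c>0$ such that to each $\delta u$ with $\delta_1x(a)=0$ there corresponds a $\psi\in\tilde\Psi$, $|\psi|\leqslant1$, for which*

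$$\psi\,\delta_2x(a)\leqslant-c\int_0^a\operatorname{dist}^2(\delta_1x(t),\Delta_{q-1})\,dt .$$

Condition (C) is the second order sufficient condition in a form that admits several multipliers; compare Dmitruk [13] for $q=1$.

The *Legendre length* of a multiplier $\psi\in\tilde\Psi$ is

$$\ell(\psi)=\int_0^a\operatorname{tr}\Lambda_\psi(t)^{1/(2q)}dt .$$

For a continuous matrix function $P(t)\geqslant0$ we also write

$$E(P)=\kappa\int_0^a\operatorname{tr}P^{1/(2q)}dt,\qquad \kappa=\frac1{2\sin(\pi/(2q))} .$$

The *barrier* $B$ and the *rate* $R$ are the functions on $Y$ defined by

$$B(\zeta)=\sup_{\psi\in\tilde\Psi}\{\kappa\,\ell(\psi)+\psi\zeta\},\qquad R(\zeta)=\inf_{\delta_1x(a)=0}B\big(\zeta-\delta_2x(a)\big). \tag{1.5}$$

We need a dual description of $B$. For a positive definite matrix $\Sigma$, put

$$j(\Sigma)=\sup_{P\geqslant0}\big\{\kappa\operatorname{tr}P^{1/(2q)}-\tfrac12\operatorname{tr}P\Sigma\big\}.$$

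This function is positive, convex, and homogeneous of degree $-1/m$. Since $\operatorname{tr}P^{1/(2q)}$ is concave, the supremum is attained when

$$\Sigma=\frac\kappa q\,P^{-m/(2q)} . \tag{1.6}$$

For a smooth function $\Sigma(t)>0$, put $J(\Sigma)=\int_0^aj(\Sigma)\,dt$, and define $A(\Sigma)\in Y$ by

$$\psi A(\Sigma)=-\frac12\int_0^a\operatorname{tr}\Lambda_\psi\Sigma\,dt\qquad\forall\psi\in\Psi .$$

PROPOSITION 1.2. *Under* (B), *the vectors $A(\Sigma)$ fill an open convex cone $K\subset Y$. Outside $K$ we have $B=+\infty$. On $K$ the function $B$ is continuous, and*

$$B(\zeta)=\inf\{J(\Sigma)\mid A(\Sigma)=\zeta\}. \tag{1.7}$$

PROOF. By (B), the linear extension of $A$ to all smooth symmetric $\Sigma$ is onto. Hence $K$ is open, and the right side of (1.7) is a finite convex function on $K$. By Fenchel duality it equals

$$\sup_{\psi\in\Psi}\Big\{\psi\zeta+\inf_\Sigma\Big(J(\Sigma)+\frac12\int_0^a\operatorname{tr}\Lambda_\psi\Sigma\,dt\Big)\Big\}.$$

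If $\psi\notin\tilde\Psi$, the integral is negative for some $\Sigma$, and dilating $\Sigma$ shows that the infimum is $-\infty$. If $\psi\in\tilde\Psi$, the infimum is at least $\kappa\ell(\psi)$ by the definition of $j$. Taking (1.6) with $P=\Lambda_\psi+\theta\mathbf 1$ and letting $\theta\to0$ gives equality. This proves (1.7).

If $\zeta\notin K$, some $\psi\neq0$ is nonpositive on $K$ and has $\psi\zeta\geqslant0$. It belongs to $\tilde\Psi$, and $\ell(\psi)>0$ by (B). Its multiples give $B(\zeta)=+\infty$. ∎

The cone dual to $K$ is $\tilde\Psi$. Thus, modulo $N_a$, the cone $K$ is the interior of the part of the second order cone $Q_a^{(2)}$ of [1] that is generated by the Legendre coefficients of order $m$.

We now express the variations in the coordinates (1.3). Let $\|\cdot\|$ be the norm in $L_2([0,a],\mathbf R^r)$, and write $P[w]=w^*Pw$. With the derivatives of $b$ in $(z,y)$ taken at $(t,0,0)$, put

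$$L_tv=\int_0^tb_zv\,d\tau,\qquad L=L_a,\qquad H(v)=\frac12\int_0^ab''[(v,L_tv),(v,L_tv)]\,dt .$$

The form $\psi H(v)$ differs from $-\frac12\int\Lambda_\psi[v]\,dt$ by a form that is weakly continuous on bounded sets. For small $\sup|z|$, Taylor's formula and Gronwall's inequality give

$$y(a)=Lz+H(z)+O\big(\sup|z|\cdot\|z\|^2\big). \tag{1.8}$$

The variation $v=\delta_1z$ is an arbitrary function with square-integrable $q$th derivative and zero initial data. Therefore $Y=\mathbf R^d/\operatorname{Im}L$. If $\delta_1x(a)=0$, then $v\in\ker L$ and $\delta_2x(a)=H(v)$ in $Y$. These $v$ include the dense subspace $\mathcal C\subset\ker L$ of smooth functions with compact support in $(0,a)$. Under (B) the barrier is upper semicontinuous, and so

$$R(\zeta)=\inf_{v\in\ker L}B(\zeta-H(v))=\inf_{v\in\mathcal C}B(\zeta-H(v)). \tag{1.9}$$

PROPOSITION 1.3. *Under* (C), *there are constants $c,C>0$ such that, whenever $\sup|z|$ is small enough, some $\psi\in\tilde\Psi$ with $|\psi|\leqslant1$ satisfies*

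$$c\|z\|^2\leqslant-\psi y(a)+C\|z\|\,|y(a)| . \tag{1.10}$$

PROOF. Decompose $z=v+v'$ orthogonally, with $v\in\ker L$. By (1.8), $\|v'\|\leqslant C(|y(a)|+\|z\|^2)$. By density and compactness, (C) provides a $\psi$ with $\psi H(v)\leqslant-c\|v\|^2$. Hence

$$\psi y(a)\leqslant-c\|z\|^2+C\|z\|\,\|v'\|+C\sup|z|\cdot\|z\|^2,$$

and (1.10) follows. ∎

## §2. Statement of the results

Let $W$ be a standard Brownian motion in $\mathbf R^r$, and let $X$ solve the Stratonovich equation

$$dX=g(t,X)\,dt+G(t,X)\circ dW,\qquad X(0)=x_0, \tag{2.1}$$

up to explosion. Our last standing condition is the following.

**(D)** *The Lie algebra generated by $\partial_t+g$ and the columns of $G$ has rank $n+1$ at $(a,x_1)$.*

Apply Hörmander's theorem [14] to the forward equation. It shows that near $(a,x_1)$ the law of $X(t)$ has a density $p(t,x)$, smooth in $(t,x)$. The same holds for the process killed on leaving the tube $|x-\tilde x(t)|<\rho$. Its density is denoted by $p_\rho(t,x)$.

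THEOREM 2.1. *Assume* (A)–(D). *Let $s\geqslant0$ and $\xi\in\mathbf R^n$. Then the upper and lower limits, as $\varepsilon\to+0$, of*

$$\varepsilon^{1/m}\log p_\rho(a+s\varepsilon,\ x_1+\varepsilon\xi) \tag{2.2}$$

*both tend, as $\rho\to0$, to*

$$-R(\xi-sf)=-\inf_{\delta_1x(a)=0}\ \sup_{\psi\in\tilde\Psi}\big\{\kappa\,\ell(\psi)+\psi\big(\xi-sf-\delta_2x(a)\big)\big\}.$$

*The value $R=+\infty$ is allowed. The lower limit of* (2.2) *is at least $-R(\xi-sf)$ for every $\rho>0$, and this part does not require* (C).

The problem with fixed end-points corresponds to $s=1$, $\xi=0$.

We say that (1.2) *has a single normal multiplier* if $\Psi$ is spanned by one $\psi\in\tilde\Psi$ with $\psi f=1$. Condition (C) then reads $\psi H(v)\leqslant-c\|v\|^2$ on $\ker L$. Testing it on weakly null sequences gives $\Lambda_\psi>0$. The infimum in (1.9) is attained at $v=0$, and maximizing over the multiples of $\psi$ yields

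$$R(\zeta)=R_0\,|\psi\zeta|^{-1/m}\quad(\psi\zeta<0),\qquad R_0=m\left(\frac{\kappa\,\ell(\psi)}{m+1}\right)^{(m+1)/m}, \tag{2.3}$$

while $R(\zeta)=+\infty$ for $\psi\zeta\geqslant0$. For $m=1$ we get $R_0=\ell(\psi)^2/16$.

To remove the tube, we must exclude distant competitors. Suppose that the equation has the form (1.3) in the whole space. For an equation of chain form with invertible $\sigma$, the normalizations in the second line of (1.3) are achieved by an affine substitution depending on $t$. Write the first equation of (2.1) in Itô form, $dz_1=\hat\beta\,dt+\sigma\,dW$, and impose three conditions.

**(E)** *$|\hat\beta|+|\sigma|\leqslant C(1+|Z|)$ for $|y|\leqslant1$.*

**(F)** *For every $\rho>0$ there is a $c>0$ such that $\psi b\leqslant-c(1+|b|)$ when $|z|\geqslant\rho$, $|y|\leqslant c$ and $0\leqslant t\leqslant a+c$.*

**(G)** *If $\dot y_k=b(t,v_k(t),y_k)$ on $[0,T_k]$ with continuous $v_k$, and if $y_k(0)=0$, $T_k\to a$ and $y_k(T_k)\to0$, then $\max|y_k|\to0$.*

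Condition (F) is the strict maximum condition with $z$ regarded as the control. Condition (G) expresses the uniqueness of the optimal trajectory, limits of trajectories included.

THEOREM 2.2. *Let the equation have the form* (1.3) *in the whole space, let* (1.2) *have a single normal multiplier, and assume* (B)–(G). *Then*

$$\lim_{\varepsilon\to+0}\varepsilon^{1/m}\log p(a+\varepsilon,x_1)=-R_0 .$$

The paths that do arrive display the Legendre matrix at each instant, as the shape of their oscillation about the trajectory.

THEOREM 2.3. *Assume* (A)–(D), *and let* (1.2) *have a single normal multiplier $\psi$. Put*

$$\Sigma_0(t)=\frac2{\ell(\psi)}\,\Lambda_\psi(t)^{-m/(m+1)} .$$

*Fix a continuous symmetric matrix function $\Phi$ and $\theta>0$, and let $\rho$ be small enough. Condition $X$ to remain in the tube of radius $\rho$ until time $a+\varepsilon$ and to satisfy $|X(a+\varepsilon)-x_1|\leqslant\varepsilon^2$. Then, with conditional probability tending to one as $\varepsilon\to0$,*

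$$\left|\frac1\varepsilon\int_0^a\Phi[z]\,dt-\int_0^a\operatorname{tr}\Phi\Sigma_0\,dt\right|<\theta .$$

EXAMPLE 1. A particle moves with unit speed on a Riemannian manifold of dimension $k\geqslant2$, and its direction performs Brownian motion on the sphere. Let (1.2) be a geodesic of length $a$ without conjugate points. Here $m=1$, $r=k-1$ and $\Lambda_\psi=\mathbf 1$, while $-2\psi H$ is the index form. Theorem 2.1 gives $R_0=(k-1)^2a^2/16$, whatever the curvature. In flat space this agrees with [9].

EXAMPLE 2. The infimum in (1.5) is essential when there are several multipliers. Take $a=7$, $x_0=0$, $\tilde u=0$ and

$$\dot z=u,\qquad\dot y_1=z,\qquad\dot y_2=1-\tfrac12z^2,\qquad\dot y_3=\tfrac12\big((1+t)z^2-y_1^2\big).$$

Conditions (A)–(D) hold with $q=1$. In the coordinates $(y_2,y_3)$ on $Y$,

$$K=\{(-\alpha,\gamma)\mid0<\alpha<\gamma<8\alpha\}.$$

So $-f=(-1,0)\notin K$ and $B(-f)=+\infty$. For $v=\cos(\pi t/7)\in\ker L$, however, both components of $H(v)$ are negative. Hence $-f-H(\tau v)\in K$ for a suitable $\tau$, and $R(-f)$ is finite.

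EXAMPLE 3. Involutivity cannot be dropped. Take $x_0=0$, $\tilde u=0$, $q\geqslant2$ and

$$\dot z_1=u,\qquad\dot z_{j+1}=z_j,\qquad\dot y=1-\tfrac12z_q^2-\alpha z_1^4 .$$

The first and second variations do not depend on $\alpha$. For $\alpha=0$, Theorem 2.2 gives the exponent $1/m$. For $\alpha>0$, arrival within $\varepsilon^2$ of $x_1$ at time $a+\varepsilon$ forces $\int_0^aW^4dt\leqslant C\varepsilon$, and hence $\int_0^aW^2dt\leqslant C\sqrt\varepsilon$. By [5] and inequality (4.1) below, $p(a+\varepsilon,x_1)\leqslant\exp(-c\varepsilon^{-1/2})$.

## §3. Proof of the lower estimate

From now on

$$\nu=\varepsilon^{-1/m},\qquad T=a+s\varepsilon,\qquad\zeta=\xi-sf,$$

so that $\sqrt\varepsilon=\nu^{1/2-q}$. We work in the coordinates (1.3). At time $T$ the target $x_1+\varepsilon\xi$ has coordinates $\varepsilon\zeta+O(\varepsilon^2)$.

Only a small tube matters in Theorems 2.1 and 2.3. In proving them we therefore change the coefficients outside such a tube, so that $\hat\beta,\sigma,\sigma^{-1},b$ and all their derivatives are bounded. Then (1.8) holds for all bounded $z$.

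We shall confine the diffusion by a strong feedback and then move its end-point over the target by means of $n$ parameters. The idea of bounding a density below through a finite-dimensional family of shifts is taken from [4].

**Choice of the slow part.** Let $R(\zeta)<\infty$ and $\theta>0$. By (1.9) there is a $v\in\mathcal C$ with $B(\zeta-H(v))<R(\zeta)+\theta$.

We may assume that the derivative of $H:\mathcal C\to Y$ at $v$ is onto. Indeed, by (B), each form $\psi H$ with $\psi\ne0$ is a nonzero multiplication form plus a compact form, so it has infinite rank on $\mathcal C$. By compactness of the unit sphere of $\Psi$, all these forms have rank at least $n$ on one finite-dimensional subspace of $\mathcal C$ containing $v$. The union of their kernels in this subspace is a semialgebraic set of positive codimension. A small displacement takes $v$ out of it, and $B$ is continuous on $K$.

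Choose a splitting $\mathbf R^d=\operatorname{Im}L\oplus Y$, and write $y=(y',y'')$. There are smooth $h_1,\dots,h_d$ with compact support in $(0,a)$ such that, for $v_\lambda=v+\sum\lambda'_ih_i$, the mapping

$$\Theta_0(\lambda)=\big(Lv_\lambda,\ H(v_\lambda)-H(v),\ \lambda''\big)\in\operatorname{Im}L\times Y\times\mathbf R^{qr}$$

is a diffeomorphism on a closed ball $\mathcal B$ about zero. Here $\lambda=(\lambda',\lambda'')\in\mathbf R^d\times\mathbf R^{qr}$.

Let $\chi$ be a smooth function supported in $(-1,1)$ and equal to one near zero. Put

$$k_\lambda(\tau)=\chi(\tau)\sum_{j=1}^q\lambda_j''\frac{\tau^{q-j}}{(q-j)!},\qquad h_\lambda(t)=v_\lambda(t)+\nu^{1/4}k_\lambda(\nu(t-T)).$$

Then

$$\|h_\lambda-v_\lambda\|\leqslant C\nu^{-1/4},\qquad \sqrt\varepsilon\,|h_\lambda^{(q-j)}|\leqslant C\nu^{-1/4}\ \ (1\leqslant j\leqslant q),\qquad \varepsilon\int_0^T|h_\lambda^{(q)}|^2dt\leqslant C\nu^{1/2}. \tag{3.1}$$

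**Choice of the feedback.** By Proposition 1.2 there is a smooth $\Sigma>0$ with

$$H(v)+A(\Sigma)=\zeta\ \text{ in }Y,\qquad J(\Sigma)<R(\zeta)+\theta .$$

Continue it beyond $a$, and define $P(t)$ by (1.6). Let $\tau^q+c_1\tau^{q-1}+\dots+c_q$ be the Butterworth polynomial, that is, the stable polynomial whose squared modulus at $\tau=i\omega$ is $\omega^{2q}+1$. Summing its roots gives $c_1=2\kappa$. For $w=(w_1,\dots,w_q)$, put

$$\Gamma(t)w=\sum_{j=1}^qc_jP(t)^{j/(2q)}w_j,\qquad F(t)w=(-\Gamma(t)w,\ w_1,\dots,w_{q-1}).$$

The matrix $F(t)$ is stable. Freeze $t$, and consider the stationary solution of $dw=Fw\,d\tau+(dW,0,\dots,0)$. We claim that

$$\mathbf E\,w_qw_q^*=\Sigma,\qquad\tfrac12\mathbf E|\Gamma w|^2=j(\Sigma). \tag{3.2}$$

It suffices to check this along an eigenvector of $P$, with eigenvalue $\mu$. The variance of $w_q$ is

$$\frac1{2\pi}\int_{-\infty}^\infty\frac{d\omega}{\omega^{2q}+\mu}=\frac\kappa q\,\mu^{-m/(2q)} .$$

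The transfer function $\varphi$ from the noise to $\Gamma w$ is analytic in the right half-plane and is asymptotic to $2\kappa\mu^{1/(2q)}/\tau$ at infinity. On the imaginary axis it satisfies $|1-\varphi|^2=\omega^{2q}/(\omega^{2q}+\mu)$. Hence

$$\frac1{2\pi}\int|\varphi|^2d\omega=\frac1{2\pi}\int\Big(2\operatorname{Re}\varphi-\frac\mu{\omega^{2q}+\mu}\Big)d\omega=2\kappa\mu^{1/(2q)}-\mu\cdot\frac\kappa q\mu^{-m/(2q)},$$

which proves (3.2).

**The perturbed process.** Define $X^\lambda=(Z,y)$ by

$$\begin{gathered}z_j=\sqrt\varepsilon\,h_\lambda^{(q-j)}+\nu^{1/2-j}w_j,\qquad\dot y=b(t,z,y),\\ dw=\nu F(t)w\,dt+\sqrt\nu\,\big(\sigma(t,X^\lambda)\,dW,0,\dots,0\big),\qquad w(0)=0,\quad y(0)=0 .\end{gathered} \tag{3.3}$$

Then $z=\sqrt\varepsilon\,(h_\lambda+w_q)$, $\dot z_{j+1}=z_j$, and $dz_1=\hat\beta\,dt+\sigma(dW+u_\lambda dt)$, where

$$u_\lambda=\sigma^{-1}\big(\sqrt\varepsilon\,h_\lambda^{(q)}-\sqrt\nu\,\Gamma w-\hat\beta\big).$$

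For fixed $\varepsilon$, the process $u_\lambda$ is bounded while $X^\lambda$ is in the tube. Girsanov's theorem gives, for every Borel set $O$ near the target,

$$\begin{gathered}\int_Op_\rho(T,x)\,dx=\mathbf E\big[e^{-S_\lambda};\ X^\lambda\text{ stays in the tube},\ X^\lambda(T)\in O\big],\\ S_\lambda=\int_0^Tu_\lambda^*\,dW+\frac12\int_0^T|u_\lambda|^2dt .\end{gathered} \tag{3.4}$$

Write $\mathcal O(\nu^\alpha)$ for a random quantity whose $L_k$-norm is at most $C_k\nu^\alpha$ for every $k$, uniformly in $\lambda\in\mathcal B$ and in $t$.

Let $\Pi(t)>0$ solve $F^*\Pi+\Pi F=-\mathbf 1$. The Lyapunov function $\Pi[w]$ shows that, for large $\nu$, the fundamental matrix of $\dot w=\nu Fw$ is bounded by $Ce^{-c\nu(t-t')}$. By Burkholder's inequality, $w(t)=\mathcal O(1)$, and the same holds for the maximum of $|w|$ over an interval of length $1/\nu$. Hence $\max_t|w|=\mathcal O(\nu^{1/8})$. With (3.1) we obtain

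$$\max_t|X^\lambda|=\mathcal O(\nu^{-1/4}),\qquad\sigma(t,X^\lambda)=\mathbf 1+\mathcal O(\nu^{-1/4}),\qquad\|z\|=\sqrt\varepsilon\,\mathcal O(1). \tag{3.5}$$

Let $l(t)$ be a smooth row and $M(t)$ a smooth symmetric matrix. Apply Itô's formula to $\nu^{-1}lF^{-1}w$ and to $\nu^{-1}\Pi_M[w]$, where $F^*\Pi_M+\Pi_MF=-M$. This gives

$$\int_0^tlw\,d\tau=\mathcal O(\nu^{-1/2}),\qquad\int_0^t\big(M[w]-\overline M\big)d\tau=\mathcal O(\nu^{-1/4}).$$

Here $\overline M$, the trace of the first diagonal block of $\Pi_M$, is the mean of $M[w]$ for the frozen stationary process. In particular, $L_tw_q=\mathcal O(\nu^{-1/2})$. By (3.1) and (3.2),

$$\begin{gathered}Lz/\sqrt\varepsilon=Lv_\lambda+\mathcal O(\nu^{-1/4}),\qquad H(z)/\varepsilon=H(v_\lambda)+A(\Sigma)+\mathcal O(\nu^{-1/4})\ \text{ in }Y,\\ S_\lambda/\nu=J(\Sigma)+\mathcal O(\nu^{-1/4}).\end{gathered} \tag{3.6}$$

Introduce the affine rescaling

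$$\Theta(x)=\big(y'/\sqrt\varepsilon,\ \ y''/\varepsilon-\zeta,\ \ (\nu^{j-3/4}z_j)_{j=1}^q\big).$$

Since $y(T)-y(a)=\varepsilon\,\mathcal O(\nu^{-1/4})$, formulas (1.8), (3.3) and (3.6) yield

$$\Theta(X^\lambda(T))=\Theta_0(\lambda)+\mathcal O(\nu^{-1/4}). \tag{3.7}$$

Moreover, $\Theta$ tends to zero uniformly on the ball of radius $\varepsilon^2$ about the target.

**Uniformity in the parameter.** The quantities $X^\lambda$ and $S_\lambda$ have versions that are smooth in $\lambda$ [15]. Let $\partial$ denote a derivative in $\lambda$, and put

$$V=1+\nu^{-1}\Pi[\partial w]+|\partial y|^2 .$$

Then $|\partial X^\lambda|^2\leqslant CV$. Differentiate (3.3). The term containing $\nu F$ contributes $-|\partial w|^2\leqslant0$ to the drift of $V$. The rest of the drift, and the diffusion coefficient of $V$, are bounded by $CV$. Therefore $\max_tV=\mathcal O(1)$.

The second derivatives satisfy the same linear equations, with additional terms of size $O(|\partial X^\lambda|^2)$ in the derivatives of $\sigma$ and $b$. The same argument gives $\partial^2X^\lambda=\mathcal O(1)$. By Sobolev's embedding, the Lipschitz constant of $\lambda\mapsto X^\lambda(T)$ is $\mathcal O(1)$.

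It also follows that $\partial\Theta(X^\lambda(T))=\mathcal O(\nu^m)$ and $\partial S_\lambda=\mathcal O(\nu^2)$. Now use, with large $k$, the inequality

$$\max_{\mathcal B}|\phi|\leqslant C\|\phi\|_{L_k(\mathcal B)}^{1-n/k}\,\|\phi\|_{W^1_k(\mathcal B)}^{n/k}.$$

It shows that $\max_t|X^\lambda|$, the difference $S_\lambda/\nu-J(\Sigma)$, and the error in (3.7) tend to zero in probability, uniformly on $\mathcal B$.

Consequently, for small $\varepsilon$, the following hold together with probability at least $1/2$:

1) all the paths $X^\lambda$, $\lambda\in\mathcal B$, stay in the tube;

2) $S_\lambda\leqslant\nu(R(\zeta)+\theta)$ for all $\lambda\in\mathcal B$;

3) the mapping $\lambda\mapsto X^\lambda(T)$ has Lipschitz constant at most $C$ and, by Brouwer's theorem, covers the ball of radius $\varepsilon^2$ about the target.

On this event, the preimage of any Borel subset $O$ of that ball has measure at least $C^{-n}|O|$. Integrating (3.4) over $\mathcal B$, we get

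$$p_\rho(T,x)\geqslant c\,e^{-\nu(R(\zeta)+\theta)}\qquad\text{for }|x-x_1-\varepsilon\xi|\leqslant\varepsilon^2 . \tag{3.8}$$

This proves the lower estimate in Theorem 2.1. Since $p\geqslant p_\rho$, it proves the one in Theorem 2.2 as well.

## §4. Proof of the upper estimates

It is enough to estimate probabilities. Convolution with a compactly supported kernel of integral one, whose moments of orders $1,\dots,k-1$ vanish, gives near $(a,x_1)$

$$p(t,x)\leqslant C_k\Big(\tau^{-n}\int_{|x'-x|\leqslant\tau}p(t,x')\,dx'+\tau^k\Big), \tag{4.1}$$

and likewise for $p_\rho$. Suppose that the ball of radius $\varepsilon^2$ about $x$ has probability at most $e^{-c\nu}$, where $c>0$. Taking $\tau=e^{-c\nu/(n+k)}$ with $k$ large, we obtain $\limsup\nu^{-1}\log p\leqslant-c$. For $c\leqslant0$ this conclusion follows from the boundedness of $p$.

The probabilities are estimated by the following lemma, which is proved at the end of the section.

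LEMMA. *Let the equation have the form* (1.3) *in the whole space and satisfy* (E). *Let $P(t)>0$ and $h(t)$ be continuous, and let $\theta>0$. There is a $\rho_1>0$ such that, for all $c\in\mathbf R$ and $\gamma>0$,*

$$\limsup_{\varepsilon\to0}\frac1\nu\log\mathbf P\Big\{\max_{t\leqslant a}|y|<\rho_1,\ \ \frac12\int_0^a\min\big(P[z-\sqrt\varepsilon h],\gamma\big)dt\leqslant c\varepsilon\Big\}\leqslant c-E(P)+\theta .$$

The next proposition reduces our events to finitely many of this kind.

PROPOSITION 4.1. *Let $V_\rho$, $\rho>0$, be subsets of a fixed ball of $L_2$ that shrink as $\rho$ decreases, and let $c\in\mathbf R$. Suppose that every sequence $v_k\in V_{1/k}$ has a subsequence along which*

$$\limsup\frac12\int_0^aP[v_k-h]\,dt<E(P)-c \tag{4.2}$$

*for some continuous $P\geqslant0$ and some $h\in L_2$. Then there are a number $c'>c$ and finitely many continuous pairs $P_i>0$, $h_i$ such that, for small $\rho$, each $v\in V_\rho$ satisfies one of the inequalities*

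$$\frac12\int_0^aP_i[v-h_i]\,dt\leqslant E(P_i)-c' . \tag{4.3}$$

PROOF. Take a sequence of continuous pairs $P_i>0$, $h_i$ that is dense, in the uniform norm for $P$ and in $L_2$ for $h$. If the conclusion fails, some $v_k\in V_{1/k}$ violates (4.3) with $c'=c+1/k$ for all $i\leqslant k$. But (4.2) persists for a pair $(P_i,h_i)$ close to $(P,h)$, a contradiction. ∎

Given a closed set $\mathcal Z\subset Y$, we shall use the sets

$$V_\rho(\mathcal Z)=\{v\mid\|v\|\leqslant C,\ |Lv|\leqslant\rho,\ \operatorname{dist}(H(v),\mathcal Z)\leqslant C\rho\}.$$

From any sequence $v_k\in V_{1/k}(\mathcal Z)$ we can extract a subsequence that converges weakly to some $v\in\ker L$ and has $H(v_k)\to\zeta'\in\mathcal Z$. The nonlocal part of $H$ is weakly continuous, so

$$\frac12\int_0^a\Lambda_\psi[v_k-v]\,dt\to-\psi\big(\zeta'-H(v)\big)\qquad\forall\psi\in\Psi . \tag{4.4}$$

Suppose that $R>c$ on $\mathcal Z$. By (1.9), some $\psi\in\tilde\Psi$ satisfies $\kappa\ell(\psi)+\psi(\zeta'-H(v))>c$. This is (4.2) with $P=\Lambda_\psi$ and $h=v$. Thus *Proposition 4.1 applies to $V_\rho(\mathcal Z)$ whenever $R>c$ on $\mathcal Z$.*

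PROOF OF THEOREM 2.1. Let $c<R(\zeta)$. Consider a path that stays in the tube and ends within $\varepsilon^2$ of the target. For small $\varepsilon$, the vector $y(a)/\varepsilon$ differs by $O(\rho)$ from the $y$-component of $\zeta$. By (1.10), $\|z\|^2\leqslant C\varepsilon$. By (1.8), $z/\sqrt\varepsilon\in V_\rho(\{\zeta\})$, with $C$ independent of $\rho$.

For small $\rho$, therefore, $z/\sqrt\varepsilon$ satisfies one of the inequalities (4.3). Apply the lemma to each pair, with $\theta<c'-c$. For small $\rho$ and then small $\varepsilon$, the paths considered have probability at most $e^{-c\nu}$. Together with (4.1) and (3.8), this proves the theorem. ∎

PROOF OF THEOREM 2.2. Let $T=a+\varepsilon$, and consider the paths with $|X(T)-x_1|\leqslant\varepsilon^2$. All limits below are uniform over these paths as $\varepsilon\to0$. We have $y(T)=O(\varepsilon)$ and $\psi y(T)=-\varepsilon+O(\varepsilon^2)$. By (G), $\max|y|\to0$.

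Fix a small $\rho$. Let $\bar z=z$ where $|z|\leqslant\rho$, and $\bar z=0$ elsewhere. Put

$$\eta=\int_{\{t\leqslant T:\ |z|>\rho\}}(1+|b(t,z,y)|)\,dt .$$

For any $\rho'<\rho$, condition (F) and the identity $\psi y(T)=\int\psi b\,dt$ give $c_\rho\eta\leqslant C\rho'^2+o(1)$, with $c_\rho>0$ independent of $\rho'$. Hence $\eta\to0$. This holds for every $\rho$, so $z\to0$ in measure and $\|\bar z\|\to0$.

Let $\bar y$ solve $\dot{\bar y}=b(t,\bar z,\bar y)$, $\bar y(0)=0$. Gronwall's inequality gives $\max|y-\bar y|\leqslant C\eta$. Using (F) and $b_y(t,0,0)=0$, and decreasing $c_\rho$, we find

$$\psi(y-\bar y)(T)\leqslant-2c_\rho\eta+C\eta\int_0^T(|\bar z|+|y|+|\bar y|)\,dt\leqslant-c_\rho\eta .$$

Since $|\bar y(T)-\bar y(a)|\leqslant C\rho\varepsilon$, it follows that

$$\psi\bar y(a)\geqslant-(1+C\rho)\varepsilon+c_\rho\eta,\qquad|\bar y(a)|\leqslant C(\varepsilon+\eta).$$

For a single multiplier, (1.10) holds with the normalized $\psi$. Applied to $\bar z$, it gives $\|\bar z\|^2\leqslant C\varepsilon$ and $\eta\leqslant C_\rho\varepsilon$, where $C$ does not depend on $\rho$. By (1.8),

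$$\bar z/\sqrt\varepsilon\in V_\rho(\mathcal Z),\qquad\mathcal Z=\{\zeta'\mid\psi\zeta'\geqslant-1\}.$$

By (2.3), $R\geqslant R_0$ on $\mathcal Z$. Let $c<R_0$, and fix $\rho$ so small that Proposition 4.1 applies. For one of its pairs,

$$\frac12\int_0^a\min\big(P_i[z-\sqrt\varepsilon h_i],\gamma\big)dt\leqslant\frac12\int_0^aP_i[\bar z-\sqrt\varepsilon h_i]\,dt+\gamma\eta\leqslant\big(E(P_i)-c'+\gamma C_\rho\big)\varepsilon .$$

Choose $\gamma$ and $\theta$ with $\gamma C_\rho+\theta<c'-c$. By the lemma, the paths considered have probability at most $e^{-c\nu}$ for small $\varepsilon$. It remains to use (4.1) and (3.8). ∎

PROOF OF THEOREM 2.3. Put $P_0=(R_0/m)\Lambda_\psi$. By (2.3), $E(P_0)-R_0=R_0/m$, and $P_0$ corresponds to $\Sigma_0$ under (1.6). Let $V_\rho$ consist of those $v\in V_\rho(\{-f\})$ for which

$$\left|\int_0^a\Phi[v]\,dt-\int_0^a\operatorname{tr}\Phi\Sigma_0\,dt\right|\geqslant\theta .$$

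We verify (4.2) with $c=R_0$. By (4.4), along a subsequence,

$$\frac12\int_0^aP_0[v_k-v]\,dt\to\frac{R_0}m\big(1+\psi H(v)\big).$$

If $v\ne0$, then $\psi H(v)<0$, and the pair $(P_0,v)$ serves. If $v=0$, we may assume that $\int\Phi[v_k]\,dt$ has a limit $\phi$. The function

$$\tau\mapsto E(P_0+\tau\Phi)-R_0/m-\tau\phi/2$$

equals $R_0$ at zero, where its derivative is $\frac12\big(\int\operatorname{tr}\Phi\Sigma_0\,dt-\phi\big)\ne0$. So the pair $(P_0+\tau\Phi,0)$ serves for a suitable small $\tau$.

By Proposition 4.1 and the lemma, for small $\rho$ the exceptional paths have probability at most $e^{-c''\nu}$ with $c''>R_0$. By (3.8), the conditioning event has probability at least $e^{-(R_0+o(1))\nu}$. ∎

PROOF OF THE LEMMA. After the first time at which $|y|=\rho_1$, replace $\hat\beta$ by $0$ and $\sigma$ by $\mathbf 1$. The event is unchanged, and $Z$ becomes an Itô process with

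$$|\hat\beta|\leqslant C(1+|Z|),\qquad|\sigma-\mathbf 1|\leqslant C(\rho_1+|Z|). \tag{4.5}$$

Fix a large $M$, and put $t_k=kM/\nu$. On each interval $[t_k,t_{k+1}]\subset[0,a]$ use the time $\tau=\nu(t-t_k)$, and put

$$w(\tau)=\frac{z(t)}{\sqrt\varepsilon}-h(t),\qquad I_k=\frac12\int_0^M\min\big(P(t)[w],\gamma/\varepsilon\big)\,d\tau .$$

On our event, $\sum I_k\leqslant c\nu$. Taylor's formula gives

$$w=w^0+W_q+w^1,\qquad w^0(\tau)=\sum_{j=1}^q\nu^{j-1/2}z_j(t_k)\frac{\tau^{q-j}}{(q-j)!}-h(t_k).$$

Here $W_q$ is a Brownian motion integrated $q-1$ times, independent of the past $\mathcal F_{t_k}$. By (4.5) and Burkholder's inequality,

$$\mathbf E\big[\max|w^1|\ \big|\ \mathcal F_{t_k}\big]\leqslant C_M(\rho_1+|Z(t_k)|)+o(1).$$

All norms on polynomials of degree less than $q$ are equivalent, so $|Z(t_k)|\leqslant C_M\nu^{-1/2}(1+\max|w^0|)$.

Suppose first that $\max|w^0|>\nu^{1/4}$. Then $W_q+w^1$ is negligible, in conditional probability, compared with $\max|w^0|$. Also, $|w^0|$ exceeds half its maximum on an interval whose length is bounded below. Hence $\mathbf E[e^{-I_k}\mid\mathcal F_{t_k}]\to0$ uniformly.

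Suppose now that $\max|w^0|\leqslant\nu^{1/4}$. Then $Z(t_k)\to0$, and the truncation at $\gamma/\varepsilon$ is inactive with conditional probability tending to one. Freezing $P$ at $t_k$ multiplies the exponent by $1+o(1)$. The functional $\exp(-\frac12\int P(t_k)[w]\,d\tau)$ is Lipschitz in $w$. Its mean under a centered Gaussian law can only decrease under a shift, as one sees by diagonalizing the covariance. In both cases, therefore,

$$\mathbf E[e^{-I_k}\mid\mathcal F_{t_k}]\leqslant\prod_\mu\prod_{l\geqslant1}\big(1+\mu M^{2q}s_l^2\big)^{-1/2}+C_M\rho_1+o(1). \tag{4.6}$$

Here $\mu$ runs over the eigenvalues of $P(t_k)$, and the $s_l$ are the singular numbers of $q$-fold integration on $[0,1]$. This operator differs from its periodic analogue by an operator of finite rank, so $s_l\sim(\pi l)^{-q}$. Thus, as in [7],

$$\frac1{2M}\sum_l\log\big(1+\mu M^{2q}s_l^2\big)\to\frac1{2\pi}\int_0^\infty\log\big(1+\mu\omega^{-2q}\big)d\omega=\kappa\mu^{1/(2q)}\qquad(M\to\infty),$$

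uniformly for $\mu$ in compact subsets of $(0,\infty)$.

Choose $M$ large and then $\rho_1$ small. For small $\varepsilon$, the right side of (4.6) is at most

$$\exp\big\{-M\big(\kappa\operatorname{tr}P(t_k)^{1/(2q)}-\theta/a\big)\big\}.$$

Successive conditioning gives $\mathbf E\exp(-\sum I_k)\leqslant\exp\{-\nu(E(P)-\theta+o(1))\}$. Chebyshev's inequality completes the proof. ∎

REMARK. Conditions (B) and (C) exclude multipliers of different ranks and conjugate end-points, and we make no assertion about these cases. Nor do we treat several controls with $m=1$ and a noninvolutive distribution $\Delta_1$.
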